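# Worst-Case Subspace Clustering for Linear Bandits via Pivoted Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based linear bandit algorithms partition the arms into low-rank groups and pay regret for every group. Existing warm-up procedures can create a number of groups linear in the number of arms $N$, even when two groups suffice. We give a clustering algorithm with a worst-case guarantee. If $N$ arbitrary vectors lie in $K$ subspaces of dimension $l$, then for every fixed $j$ it finds, in deterministic polynomial time, $O(Kl^{j-1}\log N)$ clusters of rank at most $\lceil(2K)^{1/j}l\rceil$. Under general position alone, the same method solves robust subspace recovery in $\mathbb R^d$ at inlier fraction about $(l/d)^j$, given polynomially many points. To our knowledge, the best earlier worst-case threshold was $l/d$. The loss $l^{j-1}$ in our recovery guarantee has the optimal exponent under the planted dense subhypergraph conjecture. A noise-tolerant online version extends cluster-based bandits to varying arm sets.

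## 1 Introduction

A linear bandit algorithm such as OFUL [1] maintains a $d\times d$ covariance matrix. Sketching this matrix saves computation, but a heavy spectral tail can make the regret linear [2, 3]. Yang, Xie and Lian [4] avoid the tail by clustering. Their algorithm CS-LB partitions the arms into $K'$ clusters of rank at most a sketch size $s$, keeps exact statistics in each, and obtains regret $\widetilde O(s\sqrt{K'T})$.

The value of this bound depends on the partition. The first-fit warm-up of [4], also used in [5], guarantees only $K'\le\lceil N/s\rceil$. The resulting bound is no better than that of an algorithm that ignores the features. The warm-up also reads all arms in advance, and [4] leaves varying arm sets open. Both limitations lead to one question:

> If the arms lie in $K$ subspaces of dimension $l$, can we efficiently find $\mathrm{poly}(K,l,\log N)$ clusters whose rank is well below the trivial value $Kl$?

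This is subspace clustering with no assumption on the angles between subspaces or on the positions of the points. Its basic step, finding one subspace that holds many points, is robust subspace recovery. There, efficient worst-case guarantees have stopped at the inlier fraction $l/d$ of Hardt and Moitra [6].

We answer the question affirmatively. Our contributions are the following.

- **Recovery Below the Linear Threshold.** For every fixed $j$, we compute in polynomial time a list of subspaces of dimension at most $s$. Every set of $m$ arms of rank at most $l$ has at least
$$\frac{m-N(l/s)^j}{1+l+\dots+l^{j-1}}$$
members in one listed subspace (Theorem 5.1). General position turns this into exact recovery (Corollary 5.3).
- **Worst-Case Clustering.** We obtain $O(Kl^{j-1}\log N)$ clusters of rank about $K^{1/j}l$ (Theorem 5.2). Rank $2l$ is reached with quasi-polynomial time and cluster count.
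- **Varying Arm Sets.** An online algorithm assigns each arm on arrival and needs the arms only to be close to the subspaces (Theorem 5.4). This gives regret bounds in terms of the best hidden clustering (Corollary 5.5).
- **Lower Bounds.** Under the planted dense subhypergraph conjecture, the exponent $j-1$ in Theorem 5.1 is optimal for every $j\ge2$ (Theorem 5.6). Unconditionally, a warm-up that only tests ranks needs exponentially many tests (Proposition 5.7).

## 2 Related Work

**Covering by Subspaces.** Covering planar points by the fewest lines is already APX-hard [7]. See [8, 9] for exact and parameterized algorithms in higher dimensions. Bicriteria algorithms for projective clustering pay exponentially in $l$ [10] or return a subspace of dimension at least $Kl$ [11].

**Subspace Clustering and Recovery.** Guarantees for subspace clustering assume algebraically generic data, independent subspaces, angle conditions or random points [12, 13, 14]. Hardt and Moitra [6] recover a subspace under general position when its inlier fraction exceeds $l/d$.

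They also derive hardness below that fraction from the Small Set Expansion hypothesis. That result concerns capturing a constant share of the inliers without general position, so it is consistent with ours.

The closest result to ours is by Bhaskara, Chen, Perreault and Vijayaraghavan [15]. They reach inlier fractions of order $(l/d)^j$ for randomly perturbed points, using tensor powers. List-decodable recovery [16, 17] allows arbitrary outliers but places distributional conditions on the inliers.

**Techniques.** Our rescaling step is a one-sided form of the Barthe–Forster transform [18, 19]. Its connection with dense subspaces appears in [6, 20]. Dvir, Saraf and Wigderson [21] study correlations after this transform, and Alman, Patel and Servedio [22] combine it with conditioning to learn functions of halfspaces. Inner products are a standard clustering signal [14].

Our pivot is a linear analogue of passing to the neighborhood of a guessed vertex in log-density algorithms [23, 24]. The online matrix update resembles online Lewis weights [25], and the final assignment uses the doubling method for online set cover [26]. Proposition 5.7 follows the hiding argument of [27]. Our contribution is the alternation of rescaling and pivoting, with its worst-case analysis.

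## 3 Problem Setting

### 3.1 Notation and Definition

The arms are nonzero vectors $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$. We identify arms with their indices. The rank of a set of arms is the dimension of its span. For a set of arms $I$ and a subspace $F$, we write $I\cap F$ and $I\setminus F$ for the arms of $I$ inside and outside $F$.

For weights $w\in[0,1]^N$, let $w(I)=\sum_{i\in I}w_i$ and $W=w([N])$. The identity matrix is $\mathbf I$, and $\|x\|_M^2=x^\top Mx$.

The letters $K$ and $l\ge2$ describe a hidden clustering. The integer $s\ge1$ bounds the rank of the clusters we build, and $j\ge1$ is a depth parameter. The notation $\widetilde O$ hides logarithmic factors for fixed $j$.

### 3.2 Stochastic Linear Bandits

In round $t$, the learner picks an arm $a_t$ from a finite set $\mathcal A_t$ and observes $\langle a_t,\theta^*\rangle+\eta_t$.

**Assumption 3.1.** The noise is conditionally $R$-sub-Gaussian, $\|\theta^*\|\le S$, and all arms have norm at most one.

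The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\langle x,\theta^*\rangle-\langle a_t,\theta^*\rangle\Big).$$
In the *fixed* setting, all $\mathcal A_t$ are equal. In the *varying* setting, they are chosen in advance but revealed one at a time, and $N$ counts all arms that ever appear.

### 3.3 Computation Efficiency

Offline results use exact arithmetic on rational inputs, and "poly" means polynomial in the input length, $s$ and $j$. Scaling an arm changes no rank, so the offline clustering algorithms work with integer multiples of the arms. Online results count real arithmetic operations.

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

**First-Fit [4, 5].** Take $K$ independent subspaces of dimension $l$. Choose arms so that any $l$ from the same subspace are independent, and list them by cycling through the subspaces. If $s\le K(l-1)$, any $s$ consecutive arms remain independent after any further arm is added. First-fit therefore creates $\lceil N/s\rceil$ clusters.

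**Enumeration.** Greedy set cover over the spans of all $l$-tuples finds a good clustering, but its running time is exponential in $l$.

| Method | Cluster rank | Number of clusters | Time |
|---|---|---|---|
| One cluster | $Kl$ | $1$ | poly |
| First-fit | $s\le K(l-1)$ | $\lceil N/s\rceil$ | poly |
| Enumeration | $l$ | $O(K\log N)$ | $N^l\cdot$ poly |
| Theorem 5.2 | $\lceil(2K)^{1/j}l\rceil$ | $O(Kl^{j-1}\log N)$ | $N^{j-1}\cdot$ poly |

### 4.2 Pivoted Rescaling

**Rescaling.** The first component sets aside a subspace $F$ of dimension at most $s$. It chooses an inner product in which the remaining arms put at most a $1/s$ share of the total weight in any direction.

> **Algorithm 1: Rescale$(w,s)$**
>
> 1. Set $k_i=0$ for all $i$. Throughout, let $\lambda_i=(1+1/s)^{k_i}$ and $M=\mathbf I+\sum_i\lambda_ix_ix_i^\top$.
> 2. Let $M_0$ be the initial matrix, and set $Z=(2s+1)\lceil\log_2\det M_0\rceil$.
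> 3. While some $i$ has $k_i<Z$ and $\lambda_ix_i^\top M^{-1}x_i<sw_i/W$, increase that $k_i$ by one.
> 4. Return $F=\mathrm{span}\{x_i:k_i=Z\}$ and the squared cosines
> $$\kappa(i,y)=\frac{(x_i^\top M^{-1}x_y)^2}{\|x_i\|_{M^{-1}}^2\|x_y\|_{M^{-1}}^2}\in[0,1].$$

**Pivoting.** For an arm $y$, called the pivot, define new weights
$$w_i^y=w_i\,\kappa(i,y)\,\mathbf 1\{x_i\notin F\}.$$

**Lemma 4.1.** *If $W>0$, then:*

1. *$\dim F\le s$;*
2. *$w^y([N])\le W/s$ for every pivot $y$;*
3. *every set $I$ of rank at most $l$ has a pivot $y$ with $w^y(I)\ge w(I\setminus F)/l$.*

Thus either $F$ captures much of $I$, or some pivot multiplies the share of $I$ by about $s/l$. A share cannot exceed one, so repetition forces a capture.

> **Algorithm 2: Pivot$(w,s,j)$**
>
> 1. If $j=0$ or $W=0$, return the empty list.
> 2. Run Rescale$(w,s)$.
> 3. Return $F$ together with the lists Pivot$(w^y,s,j-1)$ for all $y\in[N]$.

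**Cluster Warm-up.** We apply this search greedily. The procedure does not need to know $K$ or $l$.

> **Algorithm 3: Warm-up$(s,j)$**
>
> While arms remain:
>
> 1. Run Pivot on the remaining arms, with unit weights and depth $j$.
> 2. Find the listed subspace containing the most remaining arms.
> 3. If it contains at least $s$ of them, remove them as one cluster. Otherwise remove any $s$ arms as one cluster, or all arms if fewer remain.

**Online Rescaling.** Suppose now that arms of norm at most one arrive one at a time, each within distance $\varepsilon\in(0,1]$ of one of $K$ unknown subspaces of dimension at most $l$. Given $K,l,\varepsilon,j$, set
$$h=\lceil40\ln(1+\varepsilon^{-2})\rceil,\qquad \rho=\varepsilon\sqrt h,\qquad \sigma=\lceil(2K)^{1/j}lh\rceil,$$
$$q=\lceil j^2\log_2\sigma\rceil,\qquad n=q\sigma^j.$$

We grow a tree from a single root of depth zero. A node of depth $i<j$ has a matrix $M$, initially $\rho^2\mathbf I$, and a rate $\gamma_i=2/(q\sigma^{j-i-1})\le1$. It *accepts* $x$ if $\|x\|_{M^{-1}}\le1$. Nodes of depth $j$ accept nothing. They appear only in the analysis and need not be stored.

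> **Algorithm 4: Feed$(\nu,x,w)$**, for a node $\nu$ of depth $i$
>
> 1. If $i=j$ or $\nu$ accepts $x$, stop.
> 2. Set $p=x/\|x\|_{M^{-1}}$ and $v=M^{-1}p$. Create a child with pivot $p$.
> 3. For every child, including the new one, call Feed$(\text{child},x,w\langle v,p'\rangle^2)$, where $p'$ is its pivot.
> 4. Update $M\leftarrow M+\gamma_iw\,pp^\top$.

**Lemma 4.2.** *Suppose a node of depth $i<j$ receives arms with weights in $[0,1]$ and total weight $W$. Then:*

1. *$\ln\det(M/\rho^2)\le\gamma_iW$;*
2. *each child receives weights in $[0,1]$, with total at most $2/\gamma_i$;*
3. *for every subspace $U$ of dimension at most $l$, if the non-accepted arms within distance $\varepsilon$ of $U$ have total weight $a>0$, some child receives weight at least $a/(lh)$ from them.*

**Online Assignment.** Priorities ensure that few nodes are used as clusters. When a node $\nu$ of depth less than $j$ is created, it gets priority $\pi_\nu=n^{-j}$, an independent exponential variable $E_\nu$ of mean one, and a subspace $F_\nu=\{0\}$.

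> **Algorithm 5: Assign$(x)$**
>
> 1. Let $\mathcal S$ be the set of existing nodes that accept $x$.
> 2. If $\sum_{\nu\in\mathcal S}\pi_\nu<1$, double these priorities and call Feed$(\text{root},x,1)$. Give $x$ its own cluster and return the proxy $\tilde x=x$.
> 3. Otherwise, assign $x$ to the node $\nu\in\mathcal S$ minimizing $E_\nu/\pi_\nu$. If $\mathrm{dist}(x,F_\nu)>2\rho$, enlarge $F_\nu$ by $x$. Return the projection $\tilde x$ of $x$ onto $F_\nu$.

**Arm Selection.** As in [4], each cluster $\mathcal C$ runs its own ridge regression. It uses the proxies as features and has regularizer one, matrix $V_{\mathcal C}$ and estimate $\hat\theta_{\mathcal C}$. Offline, the proxy is the arm itself.

Suppose every proxy is within $\zeta$ of its arm, and the proxies of each cluster have rank at most $s$. The learner plays the available arm maximizing $\langle\tilde x,\hat\theta_{\mathcal C}\rangle+\beta\|\tilde x\|_{V_{\mathcal C}^{-1}}$, where $\mathcal C$ is its cluster and
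$$\beta=R\sqrt{s\ln(1+T/s)+4\ln T}+S(1+\zeta\sqrt T).$$
For a fixed arm set, the sentinels of [4] implement this rule.

## 5 Theoretical Results

### 5.1 Clustering Analysis

**Theorem 5.1.** *For arbitrary rational arms, Pivot$(\mathbf 1,s,j)$ runs in time $N^{j-1}\cdot\mathrm{poly}$ and lists at most $2N^{j-1}$ subspaces of dimension at most $s$. For every $l$ and every set $I$ of rank at most $l$, some listed subspace $F$ satisfies*
$$|I\cap F|\ \ge\ \frac{|I|-N(l/s)^j}{1+l+\dots+l^{j-1}}.$$

For $j=1$ and $s=d-1$, the guarantee begins at essentially the threshold of [6]. Each further level lowers the required inlier fraction by a factor $s/l$.

**Theorem 5.2.** *Algorithm 3 runs in time $N^{j-1}\cdot\mathrm{poly}$ and returns at most $\lceil N/s\rceil$ clusters of rank at most $s$. If $K$ subspaces of dimension at most $l$ cover the arms and $(s/l)^j\ge2K$, the number of clusters is at most*
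$$\lceil4Kl^{j-1}\ln N\rceil.$$

In particular, for $c\in(0,1]$, rank $\lceil(1+c)l\rceil$ needs depth $j=O(\log(2K)/c)$.

Under general position, capturing $l$ inliers captures the whole subspace.

**Corollary 5.3.** *The following hold with running time $N^{j-1}\cdot\mathrm{poly}$.*

1. *Suppose $m\ge N(l/s)^j+2l^j$ inliers lie in an $l$-dimensional subspace $U$, and any $l$ of them are independent. Whatever the other arms are, some listed subspace contains $U$.*
2. *Suppose also that $s=d-1$, and that every set of at most $d$ arms containing at most $l$ inliers is independent. Then $U$ can be recovered exactly.*
3. *Suppose the arms form $K$ groups of size $m\ge\max\{4l^j,Kl^2\}$. Group $a$ lies in an $l$-dimensional subspace $U_a$, and any $l$ of its arms are independent. If $(s/l)^j\ge2K$ and $\dim(U_a+U_b)>s$ for all $a\ne b$, then all the $U_a$ can be recovered exactly.*

Part 2 uses the general-position model of [6] and reaches the inlier fractions that [15] obtains by random perturbation. Part 3 permits arbitrarily small angles and nontrivial intersections.

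**Theorem 5.4.** *Fix any sequence of $N$ arms of norm at most one, each within $\varepsilon$ of a union of $K$ subspaces of dimension at most $l$. Algorithm 5 has the following guarantees.*

1. *Every proxy is within $2\varepsilon\sqrt h$ of its arm.*
2. *The proxies of each cluster have rank at most $2\sigma=\widetilde O(K^{1/j}l)$.*
3. *The expected number of clusters is at most $n(1+\ln N)=\widetilde O(Kl^j)$.*

*Each new arm takes $O(n^{j-1}d^2)$ arithmetic operations.*

### 5.2 Regret Analysis

**Corollary 5.5.** *Treat $R$ and $S$ as constants. Suppose a fixed rational arm set lies in $K$ subspaces of dimension at most $l$. With Algorithm 3 and $s=\lceil(2K)^{1/j}l\rceil$,*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\big(K^{1/j}l^{(j-1)/2}\cdot l\sqrt{KT}\big).$$
*For varying arm sets within distance $\varepsilon=T^{-1/2}$ of such a union, Algorithm 5 gives*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\big(K^{1/j}l^{j/2}\cdot l\sqrt{KT}\big).$$

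The factor $l\sqrt{KT}$ is the CS-LB bound when the hidden clustering is supplied. If $l=K^{o(1)}$, then for any fixed $c>0$ we come within $\widetilde O(K^c)$ of it in polynomial time, with sketch size $\widetilde O(K^c)$. These bounds concern learners whose regressions have small rank. They do not improve minimax rates for unrestricted learners.

### 5.3 Computation Analysis

Each arm is clustered once. Storing proxies in an orthonormal basis of their cluster, as in [5], makes each reward update and each index evaluation cost $O(s^2)$.

To show that the loss in Theorem 5.1 is necessary, we use the following case of the planted dense subhypergraph conjecture. See [24] for the log-density conjecture, and [28] for a proof of this hardness against low-degree polynomial tests.

**Conjecture.** *Fix $r$ and constants $0<b'<b<r-1$ with $b'>b/3$. No polynomial-time test distinguishes the following $r$-uniform hypergraphs on $d$ vertices with error $o(1)$.*

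- *Null: each edge is present independently with probability $d^{-b}$.*
- *Planted: each vertex is marked independently with probability $d^{-2/3}$. Edges inside the marked set have probability $d^{-b'}$, and all others have probability $d^{-b}$.*

**Theorem 5.6.** *Assume the conjecture, and fix $j\ge2$ and $c\in(0,1]$. No polynomial-time algorithm, given the arms, $l$ and $s$, lists subspaces of dimension at most $s$ with the following guarantee: every set $I$ of rank at most $l$ and size at least $2N(l/s)^j$ has $\Omega(|I|/l^{j-1-c})$ arms in one listed subspace.*

The warm-ups of [4, 5] base their decisions only on ranks. The next result shows that this information is insufficient.

**Proposition 5.7.** *Let $s+1\le Kl/2$. There is a distribution over sets of $N$ arms, each covered by $K$ subspaces of dimension at most $l$, with the following property. An algorithm that accesses the arms only through $Q$ rank queries finds a partition into fewer than $N/s$ clusters of rank at most $s$ with probability at most $(Q+1)Ke^{-l/6}$.*

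## 6 Conclusion

Alternating rescaling with pivoting finds low-rank clusters in arbitrary arm sets. It passes the $l/d$ threshold for subspace recovery without randomness assumptions, and it extends to noisy arms that arrive online.

Several limitations remain. Theorem 5.6 is conditional and concerns recovering one cluster, so we do not claim that the count in Theorem 5.2 is optimal. Assigning a previously unseen arm costs more than an OFUL update, so the online method saves time only when arms recur. We report no experiments.

## A Supplementary Proof

### A.1 Technical Lemmas

We use the following standard facts.

**Lemma A.1.** *For positive definite $M$ and $1+c\,x^\top M^{-1}x>0$,*
$$\det(M+cxx^\top)=(1+c\,x^\top M^{-1}x)\det M,$$
$$(M+cxx^\top)^{-1}=M^{-1}-\frac{c\,M^{-1}xx^\top M^{-1}}{1+c\,x^\top M^{-1}x}.$$
*If $B\succeq0$ has rank at most $k$, then*
$$\operatorname{tr}(B^2)\ge\frac{(\operatorname{tr}B)^2}{k},\qquad \ln\det(\mathbf I+B)\le k\ln\Big(1+\frac{\operatorname{tr}B}{k}\Big).$$

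**Lemma A.2** ([1], Theorem 1 and Lemma 11). *Let $z_t$ be predictable vectors of norm at most one, let $\eta_t$ be conditionally $R$-sub-Gaussian, and put $V_t=\mathbf I+\sum_{u\le t}z_uz_u^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{u\le t}\eta_uz_u\Big\|_{V_t^{-1}}^2\le R^2\big(\ln\det V_t+2\ln(1/\delta)\big).$$
*Moreover, $\sum_{t\le T}\|z_t\|_{V_{t-1}^{-1}}^2\le2\ln\det V_T$ always holds.*

### A.2 Proof of Lemma 4.1

Write $\tau_i=\lambda_ix_i^\top M^{-1}x_i$. The loop ends after at most $NZ$ increments.

**Part 1.** Incrementing $k_i$ adds $(\lambda_i/s)x_ix_i^\top$ to $M$. This multiplies the determinant by $1+\tau_i/s\le e^{w_i/W}$. Each index is incremented at most $Z$ times, so at termination
$$\ln\det M\le\ln\det M_0+Z.\tag{1}$$

Suppose $s+1$ independent arms have $k_i=Z$. Extend them to a basis of $\mathbb R^d$ with standard basis vectors. This basis has a nonzero integer determinant. All terms in the Cauchy–Binet expansion of $\det M$ are nonnegative, and keeping the term of this basis gives
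$$\ln\det M\ge Z(s+1)\ln(1+1/s)\ge Z+\frac{Z}{2s+1}.$$
The second inequality uses $\ln(1+u)\ge2u/(2+u)$. Since $\det M_0>1$, we have $Z/(2s+1)>\ln\det M_0$, which contradicts (1).

**Part 2.** Define the unit vectors $z_i=M^{-1/2}x_i/\|x_i\|_{M^{-1}}$. Then $\kappa(i,y)=\langle z_i,z_y\rangle^2$, and
$$\sum_i\tau_iz_iz_i^\top=\mathbf I-M^{-1}\preceq\mathbf I.$$
If $x_i\notin F$, then $k_i<Z$, so termination implies $w_i\le(W/s)\tau_i$. Hence
$$w^y([N])\le\frac Ws\sum_i\tau_i\langle z_i,z_y\rangle^2\le\frac Ws.$$

**Part 3.** Let $J=I\setminus F$ and $a=w(J)$. We may assume $a>0$. The matrix $B=\sum_{i\in J}w_iz_iz_i^\top$ has trace $a$ and rank at most $l$. Therefore
$$\sum_{y\in J}w_y\,w^y(I)=\operatorname{tr}(B^2)\ge a^2/l.$$
Some $y\in J$ thus has $w^y(I)\ge a/l$. ∎

### A.3 Proof of Theorem 5.1

Fix $I$. We prove the following for all $w\in[0,1]^N$ and $f\ge0$, by induction on $j$. If every subspace listed by Pivot$(w,s,j)$ contains at most $f$ arms of $I$, then
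$$w(I)\le f\sum_{t=0}^{j-1}l^t+W(l/s)^j.\tag{2}$$

This is immediate if $j=0$ or $W=0$. Otherwise, take the pivot $y$ from Lemma 4.1(3). Weights are at most one, so $w(I\cap F)\le f$. Applying the induction hypothesis to $w^y$, and then Lemma 4.1(2), gives
$$w(I)\le f+l\,w^y(I)\le f+l\Big(f\sum_{t=0}^{j-2}l^t+\frac Ws(l/s)^{j-1}\Big).$$
This is (2). Taking $w=\mathbf 1$ and $f=\max_F|I\cap F|$ proves the stated inequality.

There are at most $1+N+\dots+N^{j-1}\le2N^{j-1}$ calls to Rescale. The number $Z$ is polynomial in $s$ and the input length. Hence all $\lambda_i$, matrix entries and squared cosines have polynomial bit length, independently of $w$. Each weight is a product of at most $j$ squared cosines. Each call therefore takes polynomial time. ∎

### A.4 Proof of Theorem 5.2

Every cluster has rank at most $s$, and every cluster except possibly the last has at least $s$ arms. This gives the first count and the running time.

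Suppose $N'$ arms remain. One hidden subspace contains at least $N'/K$ of them. Since $l\ge2$, we have $\sum_{t<j}l^t\le2l^{j-1}$. By Theorem 5.1, the next cluster has at least
$$\frac{N'/K-N'/(2K)}{2l^{j-1}}=\frac{N'}{4Kl^{j-1}}$$
arms. After $k\ge1$ clusters, fewer than $N\exp(-k/(4Kl^{j-1}))$ arms remain. None remain once $k\ge4Kl^{j-1}\ln N$. ∎

### A.5 Proof of Corollary 5.3

**Part 1.** By Theorem 5.1, some listed subspace contains at least $2l^j/(2l^{j-1})=l$ inliers. They span $U$.

**Part 2.** By Part 1, the arms in some listed subspace are dependent. In any listed subspace with this property, compute a minimal dependent set of arms. It has at most $s+1=d$ members, so by assumption it contains more than $l$ inliers. Any $l+1$ inliers are dependent. By minimality, the set consists of exactly $l+1$ inliers, and its span is $U$.

**Part 3.** We have $m-N(l/s)^j\ge m/2\ge2l^j$. By Part 1, each $U_a$ lies in a listed subspace $F$. This $F$ contains no other $U_b$, so it contains at most $l-1$ arms from each other group.

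Split the arms in $F$ into disjoint blocks of size $l$, discarding any remainder. There are at least $\lfloor m/l\rfloor\ge Kl$ blocks and fewer than $Kl$ arms from other groups. Some block therefore lies in group $a$ and spans $U_a$.

Do this for every listed subspace, and keep the block spans that contain at least $m$ arms. Every $U_a$ is kept. Any other subspace of dimension at most $l$ contains at most $K(l-1)<m$ arms and is discarded. ∎

### A.6 Proof of Lemma 4.2

Write $\gamma=\gamma_i$. Index the non-accepted arms by their order of arrival $t$. Let $M_t$ be the matrix before update $t$, and let $w_t,p_t,v_t$ be the corresponding quantities in Algorithm 4. Since $M_t\succeq\rho^2\mathbf I$,
$$\langle v_t,p_t\rangle=\|p_t\|_{M_t^{-1}}^2=1,\qquad \|v_t\|\le1/\rho.\tag{3}$$

**Part 1.** Update $t$ multiplies the determinant by $1+\gamma w_t\le e^{\gamma w_t}$.

**Part 2.** For $y\le t$, Cauchy–Schwarz and $M_t\succeq M_y$ give
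$$\langle v_t,p_y\rangle^2\le\|p_y\|_{M_t^{-1}}^2\le1.$$
So the weights passed to children lie in $[0,1]$. By Lemma A.1 and $\gamma w_t\le1$,
$$M_t^{-1}-M_{t+1}^{-1}=\frac{\gamma w_t}{1+\gamma w_t}v_tv_t^\top\succeq\frac{\gamma w_t}{2}v_tv_t^\top.$$
Sum over $t\ge y$ and evaluate at $p_y$. This gives $\sum_{t\ge y}w_t\langle v_t,p_y\rangle^2\le2/\gamma$.

**Part 3.** Let $J$ index the non-accepted arms within $\varepsilon$ of $U$, and put $\mu=a/(lh)$. Suppose, for a contradiction, that
$$\sum_{t\in J,\ t\ge y}w_t\langle v_t,p_y\rangle^2<\mu\qquad\text{for every }y\in J.\tag{4}$$

We first enlarge $U$ to control the noise. Let $B=\sum_{t\in J}w_tv_tv_t^\top$. By (3), $\operatorname{tr}B\le a/\rho^2$. Let $U'$ be spanned by $U$ and the top $\min\{l,d\}$ eigenvectors of $B$. Then $\dim U'\le2l$, and every $e\perp U'$ satisfies
$$e^\top Be\le\frac{a}{l\rho^2}\|e\|^2.$$

For $y\in J$, write $p_y=u_y+e_y$ with $u_y\in U'$ and $e_y\perp U'$. The pivot $p_y$ is its arm divided by a number greater than one. Hence $\|u_y\|\le1$ and $\|e_y\|\le\varepsilon$. Using $\rho^2=h\varepsilon^2$ and (3), we obtain
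$$e_y^\top Be_y\le\mu,\qquad \langle v_y,u_y\rangle\ge1-h^{-1/2}\ge\tfrac12.\tag{5}$$

We now apply a determinant argument inside $U'$. Let $\bar v_t$ be the projection of $v_t$ onto $U'$, and define the operators on $U'$
$$Q_y=\mu\mathbf I+\sum_{t\in J,\ t\ge y}w_t\bar v_t\bar v_t^\top.$$
Since $\langle v_t,u_y\rangle^2\le2\langle v_t,p_y\rangle^2+2\langle v_t,e_y\rangle^2$, inequalities (4) and (5) give $u_y^\top Q_yu_y\le5\mu$. By Cauchy–Schwarz,
$$\bar v_y^\top Q_y^{-1}\bar v_y\ge\frac{\langle v_y,u_y\rangle^2}{u_y^\top Q_yu_y}\ge\frac1{20\mu}.$$

By Lemma A.1, removing the term $w_y\bar v_y\bar v_y^\top$ from $Q_y$ lowers its log-determinant by at least $w_y/(20\mu)$. Removing all terms in order gives
$$\frac{lh}{20}=\frac{a}{20\mu}\le\ln\det\big(Q_{\min J}/\mu\big)\le2l\ln\Big(1+\frac{a}{2l\mu\rho^2}\Big)=2l\ln\Big(1+\frac1{2\varepsilon^2}\Big).$$
This contradicts $h\ge40\ln(1+\varepsilon^{-2})$. ∎

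### A.7 Proof of Theorem 5.4

Call an arm *fed* if it is handled in Step 2 of Algorithm 5.

**Fewer than $n$ arms are fed.** Suppose otherwise, and stop just after the $n$-th fed arm. By Lemma 4.2(2), each node of depth $i\le j$ has received total weight at most $q\sigma^{j-i}$.

A node created while $x$ is being fed does not accept $x$. Indeed, its parent did not accept $x$, and the parent's matrix is at least $\rho^2\mathbf I$. So whenever a node accepts a fed arm, its priority was below one and is doubled. Each node therefore accepts at most
$$j\log_2n+1=j\log_2q+j^2\log_2\sigma+1\le4q$$
fed arms. Here we used $j\le\sqrt q$ and $\log_2q\le2\sqrt q$.

At least $n/K$ fed arms are within $\varepsilon$ of one hidden subspace. Let $a_i$ be the largest weight that any node of depth $i$ receives from these arms, with $a_i=0$ if there is no such node. Then $a_0\ge n/K$ and $a_j\le q$. Lemma 4.2(3) gives $a_i\le4q+lh\,a_{i+1}$ for $i<j$. Hence
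$$2q(lh)^j\le\frac nK\le8q(lh)^{j-1}+q(lh)^j.$$
This forces $lh\le8$, whereas $h\ge28$. The claim follows.

The tree therefore has at most $1+n+\dots+n^{j-1}\le2n^{j-1}\le n^j$ stored nodes. Each costs $O(d^2)$ operations per arm, which gives the running time.

**Distance and rank.** The distance bound $2\rho$ holds by construction. Fix a node $\nu$ with final matrix $M$. Lemma 4.2(1) and the weight bound above give $\det(M/\rho^2)\le e^{2\sigma}$.

Let the columns of $X$ be the $k$ arms that enlarged $F_\nu$. Each was at distance more than $2\rho$ from the span of the earlier ones, so $\det(X^\top X)\ge(2\rho)^{2k}$.

The node's matrix only increases, so the columns of $Y=M^{-1/2}X$ have norm at most one. Hadamard's inequality gives $\det(Y^\top Y)\le1$. Thus $\det(X^\top X)=\det(Y^\top MY)$ is at most the product of the $k$ largest eigenvalues of $M$. All eigenvalues are at least $\rho^2$, so
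$$(2\rho)^{2k}\le\rho^{2k}\det(M/\rho^2)\le\rho^{2k}e^{2\sigma}.$$
Hence $k\le\sigma/\ln2\le2\sigma$.

**Number of clusters.** The tree and priorities do not depend on the variables $E_\nu$. Initial priorities sum to at most one, and each fed arm adds less than one by doubling. The final priorities $\pi_\nu^*$ therefore sum to at most $n$.

For an arm handled in Step 3, $\min_{\nu\in\mathcal S}E_\nu/\pi_\nu$ is exponential with rate at least one. It exceeds $\ln N$ with probability at most $1/N$, so in expectation this happens for at most one arm.

Every other arm in Step 3 is assigned to a node with $E_\nu\le\pi_\nu^*\ln N$. The expected number of such nodes is at most $n\ln N$. Adding at most $n-1$ singleton clusters gives the bound $n(1+\ln N)$. ∎

### A.8 Proof of Corollary 5.5

The clustering does not depend on rewards. Condition on it, and let $K'$ be its number of clusters. Each cluster satisfies $\ln\det V_{\mathcal C}\le s\ln(1+T/s)$ by Lemma A.1.

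Write the reward as $\langle\tilde a_t,\theta^*\rangle+b_t+\eta_t$, where $|b_t|\le S\zeta$. Summing over past plays in cluster $\mathcal C$,
$$V_{\mathcal C}(\hat\theta_{\mathcal C}-\theta^*)=\sum_t\eta_t\tilde a_t+\sum_tb_t\tilde a_t-\theta^*.$$
In the $V_{\mathcal C}^{-1}$ norm, the second term is at most $(\sum_tb_t^2)^{1/2}\le S\zeta\sqrt T$, and the third is at most $S$.

Number the at most $T$ played clusters by their first play, and apply Lemma A.2 to each with $\delta=T^{-2}$. With probability at least $1-1/T$, we have $\|\hat\theta_{\mathcal C}-\theta^*\|_{V_{\mathcal C}}\le\beta$ for all clusters and times. For unplayed clusters this holds because $\beta\ge S$.

On this event, optimism bounds the regret of round $t$ by $2\beta\|\tilde a_t\|_{V_{\mathcal C}^{-1}}+2S\zeta$, where $\mathcal C$ is the cluster played. Cauchy–Schwarz and Lemma A.2 give
$$\mathrm{Regret}(T)\le2\beta\sqrt{2sK'T\ln(1+T/s)}+2S\zeta T.$$
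The failure event adds at most $2S$ to the expectation.

For fixed arms, substitute Theorem 5.2 and $\zeta=0$. For varying arms, substitute Theorem 5.4 with $s=2\sigma$ and $\zeta=2\sqrt{h/T}$, and use $\mathbb E\sqrt{K'}\le\sqrt{\mathbb EK'}$. ∎

### A.9 Proof of Theorem 5.6

Suppose such an algorithm exists. Set
$$\xi=\frac{c}{4j+2},\qquad a=j-2j\xi,\qquad r=\Big\lceil\frac{j+2}{\xi}\Big\rceil,\qquad b=r-a,\qquad b'=\frac{b+\xi}{3}.$$
These parameters satisfy the conditions of the conjecture.

Given a hypergraph, take the indicator vectors of its edges as arms. Run the algorithm with $l=\lceil2d^{1/3}\rceil$ and $s=\lfloor d^{1-\xi}\rfloor$. For each listed subspace, form the hypergraph of the edges it contains, and repeatedly delete a vertex of degree less than $2r$ together with its edges. Answer "planted" if an edge survives for some listed subspace.

**Null case.** A fixed set of $v\le rs$ vertices contains in expectation at most
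$$(rs)^rd^{-b}\le r^rd^{a-r\xi}\le1/d$$
edges, for large $d$. It therefore contains at least $2v$ edges with probability at most $d^{-2v}$. A union bound over the at most $d^v$ sets of each size shows that, with probability $1-o(1)$, every nonempty set of $v\le rs$ vertices contains fewer than $2v$ edges.

The edges in a listed subspace are spanned by at most $s$ of them, so they use at most $rs$ vertices. Every nonempty subset of these vertices has a vertex of degree less than $2r$ within it. All edges are deleted.

**Planted case.** Let $I$ be the set of edges inside the marked set. By Chernoff bounds, with probability $1-o(1)$, at most $l$ vertices are marked, $N=\Theta(d^a)$, and
$$|I|=\Theta(d^{(a-\xi)/3})=\Theta(l^{j-c/2}).$$
The set $I$ then has rank at most $l$, and
$$\frac{|I|}{N(l/s)^j}=\Theta\big(d^{(j-1)\xi/3}\big)\to\infty.$$
Some listed subspace therefore contains $\Omega(l^{1+c/2})$ edges of $I$. Such an edge disappears only when a marked vertex is deleted, and these deletions remove fewer than $2rl$ edges in total. An edge survives.

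The test runs in polynomial time and has error $o(1)$, which contradicts the conjecture. ∎

### A.10 Proof of Proposition 5.7

Give each index $i\in[N]$ an independent uniform color in $[K]$. Place $(1,i,\dots,i^{l-1})$ in the block of $\mathbb R^{Kl}$ belonging to that color. By the Vandermonde determinant, every set with at most $l$ vectors of each color is independent.

Map these vectors to $\mathbb R^{s+1}$ by an integer matrix that preserves the independence of every independent set of size at most $s+1$. Such a matrix exists because it only has to avoid the zeros of finitely many nonzero polynomials. The images are the arms, and they lie in $K$ subspaces of dimension at most $l$.

Fix an index set $J$, and choose a subset of size $\min\{|J|,s+1\}$. Each color appears in this subset at most $l/2$ times in expectation. By a Chernoff bound and a union bound, no color appears more than $l$ times, except with probability $Ke^{-l/6}$. Outside this exception, $J$ has rank $\min\{|J|,s+1\}$.

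Now fix the algorithm's random bits and simulate it with the answers $\min\{|J|,s+1\}$. The simulated queries and output do not depend on the colors. If the output has fewer than $N/s$ clusters, choose one with at least $s+1$ arms. Except with probability $(Q+1)Ke^{-l/6}$, all simulated answers are correct and the chosen cluster, if any, has rank $s+1$. In that event the algorithm fails. ∎
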